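# Provably Competitive Exploration under Safety Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect safety filter passes every safe action and replaces every unsafe one. Oh et al. proved that reinforcement learning (RL) behind any such filter can attain the best safe return, so the choice of replacement does not matter in the limit. It does affect how long the agent must search. We ask whether one filter, fixed before the task is known, can be nearly the best for exploration on every task. We prove that it can. In any finite environment and for any $m$ tasks, some deterministic, memoryless perfect filter gives a uniformly exploring agent at least $m^{-11}$ times the reward it would collect under the best filter for each task. The competing filters may randomize and use memory, and the factor does not depend on the horizon or on the numbers of states and actions. A polynomial loss is necessary. For filters that switch to a single fallback policy, the worst-case loss with $A$ actions is $m^{\Theta(\log A)}$. In contrast, every deterministic rule that sees only the proposal and the current safe action set, including nearest-action projection, makes exploration exponentially slow in some grid maze.

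## 1 Introduction

Safety filters let an RL agent learn by trial and error without ever failing [2]. Oh, Nguyen, Hu and Fisac [1] showed that this protection can be free in the limit. If the filter blocks only unsafe actions, an agent that is unaware of it can still reach the optimal safe return. One filter can therefore be built in advance and reused across tasks. They leave the rate of learning open.

Their definition allows an unsafe proposal to be replaced by any safe action, and their theorem holds equally for all such choices. An exploring agent, however, is affected by the choice. Each replacement makes one safe action more likely than another, and these biases multiply along a trajectory. A corridor in which every override points backward takes exponential time to cross. A designer who knows the goal can point the overrides toward it, but a reusable filter must serve goals in every direction.

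This leads to our question: *is there a single perfect filter under which the agent explores nearly as well, for every task, as under the filter designed for that task?*

**Contributions.** *The main idea is that the biases introduced at different states can be made to cancel, at the cost of a constant factor each time the number of undecided states shrinks by a quarter.* We use it to construct a filter that is within a polynomial factor of the best for all tasks at once, in both visit frequencies and hitting times (Theorem 1). We then show that a polynomial loss is unavoidable, determine the order of the exponent for fallback policies, and prove exponential lower bounds for deterministic local override rules (Theorem 2).

## 2 Background and Related Work

**Safety-filtered reinforcement learning.** We use the framework of [1]. Krasowski et al. [3] classify overrides into projection, fallback control and random resampling, and compare them experimentally with action masking. They note that a fallback can be the only feasible replacement when time is critical. Hunt et al. [4] analyze resampling, and Markgraf et al. [5] study the effect of mapping many proposals to one action. To our knowledge, no earlier work bounds the exploration lost by using one filter for many tasks.

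**Random and steered exploration.** Undirected exploration can take exponential time [6]. A filter acting on random proposals resembles the controller in the biased random walks of Azar et al. [7], for which an optimal strategy for one target can be computed efficiently. Work on visiting all targets [8, 9] allows the controller to randomize or to use the history. A perfect filter can do neither. Mixing one policy per target, our first step, is standard in reward-free exploration [10].

**Removing randomization from policies.** The closest results concern Markov decision processes (MDPs) with several criteria. To preserve $m$ expected returns, it suffices to randomize at $m$ states [11, 12]. In atomless MDPs, no randomization is needed [13]. In finite MDPs the remaining $m$ states are the difficulty. Entrywise perturbation bounds [14] lose a constant factor per state, which yields a loss exponential in $m$. We reduce this loss to a polynomial.

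**Rounding methods.** Our proof uses iterated rounding in the tradition of Beck and Fiala [15], with a coloring step related to majority colorings of digraphs [16]. The finite-horizon bound uses heavy paths [17]. Confluent flows [18] also commit to one choice per node, but there the choice controls all the flow leaving the node. Here every safe action always carries flow, including around cycles.

## 3 Problem Formulation

### 3.1 Safety Filters

A safety-critical MDP [1] has states $\mathcal S$, actions $\mathcal A$, transition kernel $\mathbb P$, discount $\gamma\in(0,1)$, and a failure set that must be avoided with probability one. Let $\Omega^*$ be the largest controlled-invariant set disjoint from the failure set. For $s\in\Omega^*$, the safe actions are
$$\mathcal A_{\rm safe}(s)=\{a:\ \mathbb P(\Omega^*\mid s,a)=1\}.$$

**Definition 1 (Filter classes).** A *perfect filter* [1] is a map $\phi:\Omega^*\times\mathcal A\to\mathcal A$ such that $\phi(s,a)\in\mathcal A_{\rm safe}(s)$ always, and $\phi(s,a)=a$ whenever $a$ is safe.

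1. A *switching filter* is a perfect filter that sends all unsafe proposals at $s$ to one fallback action, which depends on $s$.
2. A *local rule* is a function $f$ that defines a perfect filter in each environment through $\phi(s,a)=f(\mathcal A_{\rm safe}(s),a)$.
3. An *extended filter* passes safe proposals and replaces unsafe ones by safe actions, but may use randomness and the entire history.

Projection onto the nearest safe action, with fixed tie-breaking, is a local rule. Extended filters are our benchmark.

### 3.2 Exploration under a Filter

A *task* is a reward function $r\ge0$. Fix an initial distribution $\rho$.

**Definition 2 (Exploration return and price).** Let the agent propose independent uniform actions, and let $\tilde a_t$ be the action executed by a filter $\psi$. Set
$$J_r(\psi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\tilde a_t),\qquad J_r^*=\sup_{\psi\text{ extended}}J_r(\psi).$$
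When $r$ is the indicator of a state $s$, write $d^\psi(s)$ for $J_r(\psi)$. For tasks $r_1,\dots,r_m$ with $J^*_{r_i}>0$, the *price* of a class $\Phi$ of filters is
$$\inf_{\phi\in\Phi}\ \max_i\ J^*_{r_i}/J_{r_i}(\phi).$$

For a perfect filter, $J_r(\phi)$ is the value of the uniform policy in the filtered MDP of [1]. We write $\tau_t$ for the time of the first visit to state $t$, again under uniform proposals.

**Remark 1 (Why uniform proposals).** Tabular Q-learning and SARSA, initialized at zero with random tie-breaking, propose uniformly until the first nonzero reward. So does softmax REINFORCE started from zero logits. On a goal-reaching task, $\tau_t$ is exactly how long these learners wait for their first signal. For off-policy learning from uniform proposals, $d^\psi(s)$ measures the data collected at $s$.

## 4 Safe Exploration Theory

**Assumption 1 (Standing assumptions).**

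1. (*Finite spaces*) $n=|\Omega^*|\ge2$ and $A=|\mathcal A|\ge3$ are finite.
2. (*Safe initialization*) $\rho$ is supported on $\Omega^*$.
3. (*Known model*) The filter designer knows $\mathbb P$, $\gamma$, $\rho$ and the failure set.

**Theorem 1 (One filter for all tasks).** Let Assumption 1 hold. Let $\Phi$ be the class of perfect filters and $c=11$, or the class of switching filters and $c=4+8\log_2A$.

1. **Finitely many tasks.** For any tasks $r_1,\dots,r_m$ with $m\ge2$, some $\phi\in\Phi$ satisfies
$$J_{r_i}(\phi)\ge m^{-c}J^*_{r_i}\qquad\text{for all }i.$$
2. **All tasks.** Some $\phi\in\Phi$ satisfies
$$d^\phi(s)\ge n^{-c}d^\psi(s),\qquad J_r(\phi)\ge A^{-1}n^{-c}J_r^*$$
for every state $s$, every extended filter $\psi$ and every task $r$.
3. **Hitting times.** Suppose the safe transitions make $\Omega^*$ strongly connected. Let $H^*=\max_{s\ne t}\inf_\psi\mathbb E_s^\psi\tau_t$, where $\psi$ ranges over extended filters. Some $\phi\in\Phi$ satisfies
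$$\mathbb E_s^\phi\tau_t\le 2A\,n^{c+2}H^*\qquad\text{for all }s,t.$$

For rational data, the filters in claims 1 and 2 can be computed in expected polynomial time.

*Proof.* See Appendix A, and Appendix B for the running time. ∎

**Remark 2 (Consequence for learning).** These filters are perfect, so they keep the safety and optimality guarantees of [1]. Claim 3 adds a rate. If each goal can be found in polynomial time under some filter, then all goals can be found in polynomial time under the same filter.

When all hitting times are at most $H$, a given state–action pair is tried within $A(H+1)$ expected steps, and all pairs within $nA^2(H+1)$. With polynomially decaying step sizes, Q-learning converges in time polynomial in this covering time, the effective horizon and the inverse accuracy [19]. Under the filter of claim 3, Q-learning from uniform proposals therefore solves every task with rewards in $[0,1]$ in time polynomial in $n$, $A$, $H^*$, the effective horizon and the inverse accuracy.

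**Remark 3 (Practical recipe).** Compute the best overrides for each target state and average the resulting occupancy measures. If the filter may randomize, this average can be used directly. Otherwise, round it as in Appendix B. The output is a lookup table that needs no memory or randomness at runtime.

## 5 Lower Bounds

### 5.1 Environment Setup

**Mazes.** A maze is a finite connected set of at least two cells of $\mathbb Z^2$. The four actions move north, east, south and west, and leaving the maze is a failure.

The *staircase* of length $L$ is the path $c_0,\dots,c_{4L+1}$ obtained by repeating the moves east, east, south, south $L$ times and then moving east once. One dead-end cell is attached east of each corner $c_2,c_6,\dots,c_{4L-2}$. It has $n=5L+2$ cells.

**Splitters.** For odd $\ell$ and small $\eta>0$, a splitter is a path $v_0,\dots,v_{\ell+1}$, entered at $v_1$. At each interior state, one action moves left, one moves right, and the other $A-2$ fail. At an endpoint all actions have the same effect: the agent exits on that side with probability $\eta$, and otherwise steps inward.

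A *splitter tree* of depth $j$ places a splitter at every internal node of a complete binary tree. Its $m=2^j$ leaves are absorbing under all actions, and task $i$ is the indicator of leaf $i$.

**Finite-horizon instances.** An instance is *finite-horizon* if $\Omega^*$ can be ordered so that safe transitions move strictly forward, except at an absorbing last state where all rewards vanish.

### 5.2 Results

**Theorem 2 (Limits of a shared filter).**

1. **Local rules.** For every local rule and every $L$, crossing the staircase or its mirror image takes at least $(3/2)^L$ expected steps in one direction. Yet every maze has a perfect filter, and even a switching filter, whose hitting times are all bounded by a fixed polynomial in $n$.
2. **General instances.** Let $m=2^j$ and $\delta>0$. On some splitter tree, the price is at least $(1-\delta)m$ for extended filters and at least $(1-\delta)m^{\log_2A}$ for switching filters. For $A=3$, the second bound holds for all perfect filters.
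3. **Finite-horizon instances.** The worst-case price of switching filters on finite-horizon instances with $m\ge2$ tasks lies between
$$(A-1)^{\lfloor\log_2m\rfloor}\quad\text{and}\quad m2^m(A-1)^{\lfloor\log_2m\rfloor}.$$

*Proof.* See Appendix A. ∎

For $m$ a power of two, the supremum of the price over instances is bounded as follows.

| Filter class | Lower bound | Upper bound |
|---|---|---|
| Extended | $m$ | $m$ |
| Perfect | $m^{\log_23}$, at $A=3$ | $m^{11}$, for every $A$ |
| Switching | $m^{\log_2A}$ | $m^{4+8\log_2A}$ |

Thus a filter that may send different unsafe proposals to different safe actions has a price bounded independently of $A$, while a single fallback policy does not. Claim 3 gives the exact power of $A$ for finite-horizon instances: each doubling of the number of tasks raises it by one.

## 6 Conclusion

A perfect filter can be reused across tasks at no cost in asymptotic return [1]. We have shown that, if its overrides are chosen well, reuse also costs only a polynomial factor in exploration. No deterministic local rule has this property.

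The results concern finite models known to the designer and uniform proposals. They do not cover continuous action spaces or learners driven by exploration bonuses. The best exponent for perfect filters lies between $\log_23$ and $11$, and we have not determined it.

## Appendix A: Theoretical Results and Proofs

All policies below act on $\Omega^*$ and use only safe actions. The *occupancy measure* of a policy is $x(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\tilde a_t=a)$, and $d(s)=\sum_ax(s,a)$. We use two standard facts [12, Ch. 3]. First, every occupancy measure, including that of a randomized history-dependent policy, satisfies
$$\sum_ax(t,a)=\rho(t)+\gamma\sum_{s,a}x(s,a)\,\mathbb P(t\mid s,a)\qquad\text{for all }t\in\Omega^*.\tag{1}$$
Second, every nonnegative solution of (1) is the occupancy measure of the stationary policy $x(s,a)/d(s)$, defined arbitrarily where $d(s)=0$.

For each state $s$, let $C_s$ be a polytope of strictly positive distributions on $\mathcal A_{\rm safe}(s)$. We call $C=\prod_sC_s$ *$\kappa$-narrow* if
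$$p(a)\le\kappa\,p'(a)\qquad\text{for all }s,\ a,\text{ and }p,p'\in C_s.$$
A state $s$ is *settled* for a stationary policy $\pi\in C$ if $\pi(\cdot\mid s)$ is a vertex of $C_s$.

All policies in $C$ reach the same states from $\rho$, namely those reachable by safe actions. We discard the other states, where any choice will do. Hence $d^\pi>0$ everywhere.

The first lemma is the classical bound on the number of randomized states [11, 12], in the form we need.

**Lemma 1 (Few unsettled states).** Let $\pi\in C$, and let $f_1,\dots,f_j$ be linear functions of the occupancy measure. Some $\pi'\in C$ agrees with $\pi$ at the settled states of $\pi$, has the same values of $f_1,\dots,f_j$, and has at most $j$ unsettled states.

*Proof.* Let $E_s$ be a set of vertices of $C_s$ whose convex hull contains $\pi(\cdot\mid s)$. Take a single vertex if $s$ is settled. Introduce variables $z(s,v)\ge0$ for $v\in E_s$, and put $x(s,a)=\sum_vz(s,v)v(a)$. Impose (1) together with the $j$ equations $f_i(x)=f_i(x^\pi)$.

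This system is feasible. It therefore has a basic feasible solution, whose number of positive variables is at most the number of states plus $j$. This solution gives the occupancy measure of a policy $\pi'\in C$. Since $d^{\pi'}>0$, every state has a positive variable. So at most $j$ states have more than one, and all other states are settled. ∎

**Lemma 2 (Settling a quarter of the states).** Let $C$ be $\kappa$-narrow, and let $\pi\in C$ have $k\ge1$ unsettled states. Some $\pi'\in C$ has at most $\lfloor3k/4\rfloor$ unsettled states and satisfies
$$x^{\pi'}(s,a)\ge\frac{x^\pi(s,a)}{2\kappa^3}\qquad\text{for all }s,a.$$

*Proof.* Let $R$ be the set of unsettled states. We will change the policy only on $R$. Primes mark quantities belonging to the new policy.

(*Watching the process on $R$.*) Interpret discounting as termination with probability $1-\gamma$ after each action. For $s,t\in R$, let $e(t)$ be the probability that the first visit to $R$ is at $t$. Let $T(s,a;t)$ be the probability that, after action $a$ at $s$, the next visit to $R$ is at $t$. Neither quantity depends on the policy on $R$. Put
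$$K(s,t)=\sum_a\pi(a\mid s)\,T(s,a;t),\qquad q(t)=1-K(t,t)=\sum_a\pi(a\mid t)\bigl(1-T(t,a;t)\bigr).$$
Then $q(t)\ge1-\gamma>0$. Classifying each visit to $t$ by the preceding visit to $R$ gives
$$q(t)d(t)=e(t)+\sum_{s\in R\setminus\{t\}}d(s)K(s,t).\tag{2}$$
The same identity holds with $q',d',K'$. Both $K$ and $q$ are nonnegative linear combinations of action probabilities, so narrowness gives
$$K'\ge K/\kappa,\qquad q'\le\kappa q.\tag{3}$$

(*Choosing which states to constrain.*) Color the states of $R$ red or blue, independently and uniformly. Call $t$ *good* if the states of its own color contribute at most half of the sum over $s$ in (2). Whatever the other colors are, at least one of the two colors for $t$ makes it good. Hence some coloring has at least $k/2$ good states.

Let $I$ be a set of at least $k/4$ good states of one color, and let $D=R\setminus I$. Every state of the other color lies in $D$, so
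$$e(t)+\sum_{s\in D}d(s)K(s,t)\ge\tfrac12\,q(t)d(t)\qquad\text{for all }t\in I.\tag{4}$$
Apply Lemma 1 to the functions $d(s)$ for $s\in D$. The resulting policy $\pi'$ agrees with $\pi$ outside $R$, has $d'=d$ on $D$, and has at most $|D|\le\lfloor3k/4\rfloor$ unsettled states.

(*States in $R$.*) For $t\in I$, drop the terms with $s\in I$ from the primed version of (2). By (3) and (4),
$$\kappa\,q(t)d'(t)\ \ge\ q'(t)d'(t)\ \ge\ e(t)+\frac1\kappa\sum_{s\in D}d(s)K(s,t)\ \ge\ \frac{q(t)d(t)}{2\kappa}.$$
Thus $d'\ge d/(2\kappa^2)$ on $I$, and hence on all of $R$. Since $\pi'\ge\pi/\kappa$, we obtain $x'(s,a)\ge x(s,a)/(2\kappa^3)$ for $s\in R$.

(*States outside $R$.*) For $u\notin R$, let $N_0(u)$ be the expected number of visits to $u$ before the first visit to $R$. Let $N(s,a;u)$ be the expected number of visits to $u$ after action $a$ at $s\in R$ and before the next visit to $R$. Then
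$$d(u)=N_0(u)+\sum_{s\in R}\sum_ax(s,a)\,N(s,a;u).$$
The coefficients are nonnegative and are the same for $\pi'$. Hence $d'(u)\ge d(u)/(2\kappa^3)$. The policy at $u$ is unchanged, so the same bound holds for $x'(u,a)$. ∎

**Proposition 1 (Multiplicative rounding).** Let $C$ be $\kappa$-narrow, let $\pi\in C$, and let $r_1,\dots,r_m\ge0$ with $m\ge2$. Some $\hat\pi\in C$ is settled at every state and satisfies
$$\langle r_i,x^{\hat\pi}\rangle\ge m^{-\log_{4/3}(2\kappa^3)}\,\langle r_i,x^\pi\rangle\qquad\text{for all }i.$$

*Proof.* By Lemma 1, we may preserve all $m$ returns and assume that at most $m$ states are unsettled. Apply Lemma 2 until none remain.

Let $M(k)$ be the number of iterations of $k\mapsto\lfloor3k/4\rfloor$ needed to reach zero. It is nondecreasing in $k$, and $M(2)=2\le\log_{4/3}2$. For $k\ge3$ we have $\lfloor3k/4\rfloor\ge2$, so induction gives $M(k)\le\log_{4/3}k$. The total loss is therefore at most $(2\kappa^3)^{\log_{4/3}m}$, which is the stated factor. ∎

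**Theorem (Restatement of Theorem 1).** Take perfect filters with $c=11$, or switching filters with $c=4+8\log_2A$. Each of the following is achieved by a filter in the class:

1. $J_{r_i}\ge m^{-c}J^*_{r_i}$ for $m\ge2$ given tasks.
2. $d\ge n^{-c}d^\psi$ for all extended $\psi$, and $J_r\ge A^{-1}n^{-c}J_r^*$ for all tasks.
3. All hitting times are at most $2An^{c+2}H^*$, if $\Omega^*$ is strongly connected.

*Proof.* (*Finitely many tasks.*) Let $B_s$ be the set of distributions on $\mathcal A_{\rm safe}(s)$ that give every safe action probability at least $1/A$, and let $B=\prod_sB_s$.

An extended filter passes safe proposals, so its occupancy measure satisfies (1) and $x(s,a)\ge d(s)/A$ for all safe $a$. These linear conditions define a compact polytope $X$, which is the set of occupancy measures of policies in $B$. Conversely, a policy $\pi\in B$ is realized by drawing overrides with probabilities proportional to $\pi(a\mid s)-1/A$. If all actions at $s$ are safe, $B_s$ is a single point and no override is needed. Therefore $J_r^*=\max_{x\in X}\langle r,x\rangle$.

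Let $x_i\in X$ be a maximizer for $r_i$. The average $\bar x=\frac1m\sum_ix_i$ is the occupancy measure of some $\bar\pi\in B$. Since rewards are nonnegative,
$$\langle r_i,\bar x\rangle\ge J^*_{r_i}/m\qquad\text{for all }i.\tag{5}$$
This proves the upper bound $m$ for extended filters in Section 5.2.

For switching filters, each vertex of $B_s$ puts all the excess probability on one safe action, which serves as the fallback. If $s$ has at least two safe actions, every coordinate lies in $[1/A,(A-1)/A]$. Otherwise $B_s$ is a point. So $B$ is $(A-1)$-narrow. Proposition 1 and (5) give the exponent
$$1+\log_{4/3}\bigl(2(A-1)^3\bigr)\le4+8\log_2A.$$

For perfect filters, let $C_s$ be the set of distributions $p$ on $\mathcal A_{\rm safe}(s)$ with
$$\lfloor A\bar\pi(a\mid s)\rfloor\le Ap(a)\le\lceil A\bar\pi(a\mid s)\rceil\qquad\text{for all safe }a.$$
Then $\bar\pi\in C$. Every lower bound is at least $1$, so $C$ is $2$-narrow.

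At a vertex of $C_s$, at most one number $Ap(a)$ lies strictly between its bounds. These numbers sum to $A$, so all of them are positive integers. A perfect filter realizes $p$ by sending exactly $Ap(a)-1$ unsafe proposals to $a$. Proposition 1 and (5) now give the exponent $1+\log_{4/3}16<11$.

(*All tasks.*) Apply claim 1 to the $n$ state indicators. This gives $d^\phi\ge n^{-c}d^\psi$ for all extended $\psi$. For every safe $a$, it follows that
$$x^\phi(s,a)\ge d^\phi(s)/A\ge A^{-1}n^{-c}x^\psi(s,a).$$
Multiply by $r(s,a)$ and sum.

(*Hitting times.*) There are finitely many perfect filters. Hence one $\phi\in\Phi$ satisfies claim 2 along a sequence of discounts tending to $1$. Under uniform proposals its transition matrix $Q$ is irreducible. Let $\mu$ be its stationary distribution, and put $F(u,v)=\mu(u)Q(u,v)$.

Fix $H>H^*$, a nonempty proper subset $W\subset\Omega^*$, and states $s\in W$ and $t\notin W$. An extended filter can steer alternately to $s$ and to $t$, with each leg taking at most $H$ expected steps. The completion time $T_j$ of its $j$th leg to $t$ satisfies $\mathbb ET_j\le2jH$. Each such leg contains a step out of $W$. For the task $r(u,a)=\mathbf 1\{u\in W\}\,\mathbb P(W^c\mid u,a)$, Jensen's inequality gives
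$$J_r^*\ge\sum_{j\ge1}\mathbb E\gamma^{T_j}\ge\frac{\gamma^{2H}}{1-\gamma^{2H}}.$$
As $\gamma\to1$, $(1-\gamma)J_r(\phi)$ tends to $F(W,W^c)$. Applying claim 2 and then letting $H\downarrow H^*$ yields
$$F(W,W^c)\ge\frac1{2An^cH^*}\qquad\text{for every nonempty proper }W.\tag{6}$$

Now fix any $s\ne t$, and let $h(u)=\Pr_u(\tau_t<\tau_s)$. Then $h(s)=0$, $h(t)=1$, and $Qh=h$ elsewhere. By stationarity,
$$\frac12\sum_{u,v}F(u,v)\bigl(h(u)-h(v)\bigr)^2=\sum_u\mu(u)h(u)\bigl(h-Qh\bigr)(u)=\mu(t)\Pr\nolimits_t(\tau_s<\tau_t^+),$$
where $\tau_t^+$ is the first return time. For any finite irreducible chain, reversible or not, the right side equals $1/(\mathbb E_s\tau_t+\mathbb E_t\tau_s)$ [20, Corollary 2.8].

The sorted values of $h$ contain a gap of length at least $1/n$. Let $W$ be the set of states below that gap. Stationarity gives $F(W,W^c)=F(W^c,W)$, so the left side is at least $F(W,W^c)/n^2$. Together with (6), this proves claim 3. ∎

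*Proof of Theorem 2.*

(*Local rules.*) Consider the rule's response to the proposal north when the safe actions are west, south and east. If the response is west or south, use the staircase. If it is east, use the left–right mirror image. In either case, the override at each corner with a dead end points along the path.

Ignore visits to dead ends, which return in one step. What remains is a birth–death chain on $c_0,\dots,c_{4L+1}$. The odds of moving forward rather than backward are $2$ or $1/2$ at a corner with a dead end. At every other interior cell they are $3$, $1$ or $1/3$.

The rule is local, so the odds have period four. Their product over a period is $\theta=2^{\pm1}3^i$ for an integer $i$. No such number lies strictly between $2/3$ and $3/2$. Choose the direction of travel so that $\theta\le2/3$.

Let $o_1,\dots,o_{4L}$ be the odds in that direction. By the gambler's ruin formula, an excursion from the start reaches the far end before returning with probability
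$$\Bigl(\sum_{k=0}^{4L}\prod_{i=1}^ko_i^{-1}\Bigr)^{-1}\le\theta^L.$$
The expected number of excursions is therefore at least $(3/2)^L$.

In any maze, drawing overrides uniformly from the safe actions produces simple random walk on a connected graph with at most $2n$ edges. Its hitting times are at most $2(2n)(n-1)$ by the standard commute-time bound [20, Ch. 6]. Thus $H^*\le4n^2$, and claim 3 of Theorem 1 applies.

(*General instances.*) Put $\kappa=A-1$. Under a switching filter, the odds of moving right at each interior state of a splitter are $\kappa$ or $1/\kappa$. Their product is $\kappa^z$, where $z$ is odd because $\ell$ is odd.

For $\eta=0$, detailed balance shows that the stationary probabilities of the right and left endpoints have ratio $\kappa^z$. For $\eta>0$, the exit occurs at an independent geometric index in the sequence of endpoint visits. So as $\eta\to0$, the probability of exiting right tends to $\kappa^z/(1+\kappa^z)$. Since $z\ne0$, one exit has limiting probability at most $1/(1+\kappa)=1/A$.

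Follow the less likely exit at each level of the tree. This shows that every switching filter reaches some leaf with limiting probability at most $A^{-j}=m^{-\log_2A}$. On the other hand, pointing all fallbacks toward a chosen leaf reaches it with limiting probability $(1+\kappa^{-\ell})^{-j}$, which tends to $1$ as $\ell\to\infty$.

As $\gamma\to1$, $(1-\gamma)J_{r_i}$ tends to the probability of reaching leaf $i$. For fixed $\ell$ there are finitely many switching filters, so these limits are uniform over them. Choose $\ell$ large, then $\eta$ small, then $\gamma$ close to $1$. This gives the bound for switching filters, and also $(1-\gamma)J^*_{r_i}\ge1-\delta$ for all $i$.

Every extended filter satisfies $\sum_i(1-\gamma)J_{r_i}\le1$, which gives the bound $(1-\delta)m$. When $A=3$, no state has more than one unsafe action, so every perfect filter is a switching filter.

(*Finite-horizon instances.*) Put $j=\lfloor\log_2m\rfloor$. For the lower bound, take a complete binary tree of depth $j$ whose leaves lead to the absorbing state. At each internal node, two actions lead to the two children and the others fail. The tasks are the leaf indicators, repeated if necessary.

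Every switching filter reaches some leaf with probability $A^{-j}$. A filter designed for that leaf reaches it with probability $((A-1)/A)^j$. The discount factors cancel, so the price is at least $(A-1)^j$.

For the upper bound, start from the policy $\bar\pi\in B$ in (5). Settle the absorbing state arbitrarily, which changes no return. Lemma 1 then preserves all $m$ returns and leaves a set $R$ of at most $m$ unsettled states.

Form a weighted acyclic graph with a source $o$, the states of $R$, and one sink for each task. Use the termination convention and the weights $K(s,t)$ of Lemma 2, and put $K(o,t)=e(t)$. Let $K(o,i)$ be the expected reward for task $i$ collected before the first visit to $R$. Let $K(s,i)$ be the expected reward collected from a visit to $s$ until just before the next visit to $R$, or until termination.

The return of task $i$ is the sum, over paths from $o$ to $i$, of the product of their weights. A path is determined by the subset of $R$ that it visits, so there are at most $2^m$ paths. By (5), the largest product is at least $J^*_{r_i}/(m2^m)$.

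For each node reachable with positive weight, choose a predecessor on a path of largest product. The resulting paths to the sinks form a tree. At each state $s\in R$ in this tree, call *heavy* one edge to a child with the most sinks in its subtree. The weight of that edge is linear in $\pi(\cdot\mid s)$ and does not depend on the policy elsewhere in $R$. Settle $s$ at a vertex of $B_s$ that does not decrease this weight. Settle the remaining states arbitrarily.

Edges from $o$ are unchanged, heavy edges do not shrink, and every other edge shrinks by a factor of at most $A-1$. Following a non-heavy edge out of a state of $R$ at least halves the number of sinks in the subtree, so each path has at most $j$ such edges. Every task therefore keeps a return of at least $J^*_{r_i}/\bigl(m2^m(A-1)^j\bigr)$. ∎

## Appendix B: Implementation Details

**Algorithm.**

1. Solve the $m$ linear programs $\max_{x\in X}\langle r_i,x\rangle$ and average the solutions to obtain $\bar\pi$.
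2. Write each $\bar\pi(\cdot\mid s)$ as a convex combination of at most $A$ vertices of $C_s$, or of $B_s$ for a switching filter. Later steps use only these vertices.
3. Apply Lemma 1 to the $m$ returns.
4. While unsettled states remain, compute $K$ and $d$ by solving linear systems. Sample colorings until at least half of the unsettled states are good, and apply Lemma 2.
5. Read the overrides from the final vertices.

**Running time.** With $k$ unsettled states, the number of good states is an integer in $[0,k]$ with mean at least $k/2$. It is therefore at least $k/2$ with probability at least $1/(k+1)$. Each round needs at most $k+1$ colorings in expectation, and there are $O(\log m)$ rounds.

Each round finds a basic feasible solution of a system with at most $nA$ variables. The coefficients come from the input and the fixed vertex lists. Only the right-hand side depends numerically on the previous solution. By Cramer's rule, each round adds polynomially many bits to a common denominator. The expected running time is therefore polynomial in the input size, and the output always satisfies the stated guarantee.
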